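# The Limits of Adaptive Play: Minimax Rate and Noise Floor for Helping Optimize an Unobserved Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A helper that sees only its partner's actions can steer the pair to the minimizer of the partner's private cost by committing to affine policies. Isa, Burden, and Ratliff (2026) proved this for smooth Polyak–Łojasiewicz costs. The time constant and noise floor in their theorem are at least proportional to $\kappa(1+d_2/d_1)$, where $\kappa$ is the condition number and $d_1,d_2$ are the action dimensions of the partner and the helper. We show that the correct factor is $1+\kappa d_2/d_1$. Their algorithm attains it, under their assumptions, with an explicit family of policies. In particular, the dependence on $\kappa$ disappears once $d_1\ge\kappa d_2$. We then prove that, in sufficiently high dimension, no adaptive randomized helper improves on this rate by more than a universal constant, even if the partner returns exact global best responses. The noise floor is also optimal, up to replacing $d_1$ by $d_1+\log K$ over $K$ epochs.

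## 1 INTRODUCTION

An assistive device, or one module of a larger AI system, often has to serve an objective that it cannot evaluate. Isa et al. (2026), building on work for quadratic costs (Isa et al., 2025), model this as a repeated game. Agent 1 knows a cost $f(x,u)$ and controls $x\in\mathbb R^{d_1}$. Agent 2, the *helper*, controls $u\in\mathbb R^{d_2}$ and commits in each epoch to an affine policy $u=\pi(x)$. Agent 1 then removes a fraction $\theta$ of its suboptimality along that policy, up to an error $\delta$. Their main theorem has the form

$$\mathbb E[f(z_k)-f^*]\le(1-\theta/H)^k\big(f(z_0)-f^*\big)+H\delta. \tag{1}$$

One number $H$ thus governs both the rate and the noise floor. Their value of $H$ is at least $\kappa d/d_1$ for every family of policies, where $d=d_1+d_2$.

Each epoch approximately minimizes $f$ on a $d_1$-dimensional affine subspace, so the closest results come from randomized subspace optimization. The factor $\kappa d/d_1$ is the standard one for random pursuit (Stich et al., 2013) and stochastic subspace descent (Kozak et al., 2019). Jiang et al. (2025) treat general subspace decompositions for convex costs. For quadratics, the rate is determined by an expected projection (Gower and Richtárik, 2015). Dereziński and Rebrova (2022) approximate this projection by a resolvent and obtain rates that improve superlinearly with the subspace dimension. Their analysis is the closest precedent for our upper bound.

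Lower bounds are known for gradient queries (Carmon et al., 2020), including under the Polyak–Łojasiewicz (PŁ) condition (Yue et al., 2023). Recent ones cover the search for stationary points from function values (Xia and Yuan, 2026; Peng et al., 2026). These oracles are local. A best response solves a global nonconvex problem on a subspace that may contain almost all directions, so those bounds do not apply to it. This leaves the following question: *what are the best rate and noise floor that any helper can guarantee?*

**Contributions.**

- **A sharper theorem for the same algorithm.** We reduce $H$ in (1) for every policy family whenever $\kappa>1$, with no added assumption (Theorem 1). An explicit family gives $H=1+\kappa d_2/d_1$, and the one-epoch bound is then attained with equality (Proposition 1).
- **A matching rate for all helpers.** In high dimension, the optimal contraction factor is the one in our upper bound, up to replacing $\kappa$ by a constant multiple (Theorem 2a). This covers every fixed ratio $d_2/d_1$, as well as $d_1=1$.
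- **A matching noise floor.** The amplification of $\delta$ by $1+\kappa d_2/d_1$ cannot be avoided by averaging, restarts, or adaptive policies, apart from a logarithmic term in the horizon (Theorem 2b).

We know of no earlier minimax characterization of this problem.

## 2 PRELIMINARIES

Write $z=(x,u)\in\mathbb R^d$. The cost $f$ is differentiable and nonconstant, and attains its minimum $f^*$. The three assumptions below are those of Isa et al. (2026).

**Assumption 1. (Regularity).** For all $z,z'$:

a. $f(z')\le f(z)+\nabla f(z)^\top(z'-z)+\frac\beta2\|z'-z\|^2$.

b. $\|\nabla f(z)\|^2\ge2\mu\,(f(z)-f^*)$.

We set $\kappa:=\beta/\mu\ge1$; Isa et al. use this letter for a different quantity. For a family $\mathcal L=\{L_1,\dots,L_N\}\subset\mathbb R^{d_2\times d_1}$, let $P_i$ be the orthogonal projector onto $\mathcal S_i:=\{(x,L_ix):x\in\mathbb R^{d_1}\}$.

**Assumption 2. (Alignment).** For some $\lambda>0$, every $g\in\mathbb R^d$ satisfies $\max_i\|P_ig\|^2\ge\lambda\|g\|^2$.

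Define $\bar P:=\frac1N\sum_iP_i$ and $\alpha:=\lambda_{\min}(\bar P)$. Assumption 2 and $\operatorname{tr}\bar P=d_1$ give

$$\lambda/N\le\alpha\le d_1/d. \tag{2}$$

### 2.1 ALGORITHM

**Algorithm 1** (Isa et al., 2026). In epoch $k=1,2,\dots$:

1. The helper draws $i_k$ uniformly and plays $\pi_k(x)=u_{k-1}+L_{i_k}(x-x_{k-1})$.
2. From $x_{k,0}=x_{k-1}$, Agent 1 takes $T_k\ge1$ steps on $\varphi_k(x):=f(x,\pi_k(x))$.
3. The new joint action is $z_k=(x_k,u_k):=(x_{k,T_k},\pi_k(x_{k,T_k}))$.

**Stochastic Framework.** Let $\mathbb E_k$ denote expectation given the history before epoch $k$, and let $\varphi_k^*:=\inf\varphi_k$.

**Assumption 3. (Inner contraction).** There are constants $q_k\in[0,1)$ and $\delta_k\ge0$ such that, for all $t$,

$$\mathbb E_k[\varphi_k(x_{k,t+1})-\varphi_k^*]\le q_k\,\mathbb E_k[\varphi_k(x_{k,t})-\varphi_k^*]+(1-q_k)\delta_k.$$

Put $\theta_k:=1-q_k^{T_k}$. One rule that satisfies Assumption 3 is the *lazy responder*. It selects a target whose cost is at most $\varphi_k^*+\delta_k$. At each step it independently moves to the target with probability $1-q_k$, and otherwise stays where it is.

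### 2.2 GENERAL HELPERS

Fix $d_1,d_2,\beta,\mu,\Delta$ and constant values $q,T,\delta$, and let $\theta=1-q^T$. An *instance* has two parts:

- a cost with $\beta$-Lipschitz gradient that satisfies Assumption 1 and $f(0)-f^*\le\Delta$;
- a rule for Agent 1 that satisfies Assumption 3 for every affine policy and starting action.

A *general helper* knows all the parameters. In each epoch it chooses any affine policy and any starting action $x_{k,0}$. These choices are measurable functions of a private random seed and all earlier inner iterates. After $K$ epochs it outputs any point $\hat z$. The minimax error is

$$\mathcal R_K:=\inf_{\text{helpers}}\ \sup_{\text{instances}}\ \mathbb E[f(\hat z)-f^*].$$

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 3 THEORETICAL GUARANTEES

**Intuition.** The earlier analysis compares the best response with a projected gradient step. We compare it with an unbiased estimate, lying in the sampled subspace, of an arbitrary point $y$. When the cost is expanded around $y$, only the variance of this estimate is charged. For a balanced family the variance is $(d_2/d_1)\|y-z\|^2$, so an epoch acts like a proximal step, and the step is long when $d_2\ll d_1$. Conversely, we construct costs whose minimizer lies at the end of a chain of hidden directions. Global best responses uncover these directions one at a time.

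### 3.1 STOCHASTIC AGENT 1 ALGORITHM

Let $f_i^*(z):=\inf_{z+\mathcal S_i}f$ and

$$H:=1+\kappa\Big(\frac1\alpha-1\Big).$$

**Lemma 1. (One-epoch progress).** Under Assumptions 1 and 2, every $z$ satisfies

$$\frac1N\sum_if_i^*(z)\le\inf_y\Big\{f(y)+\frac\beta2\Big(\frac1\alpha-1\Big)\|y-z\|^2\Big\}\le f^*+\Big(1-\frac1H\Big)(f(z)-f^*).$$

The second inequality is the known bound on the Moreau envelope of a PŁ function (Chen et al., 2022, Appendix B.2). We include a proof that needs only differentiability.

**Theorem 1. (Outer-loop convergence).** Under Assumptions 1–3, Algorithm 1 satisfies

$$\mathbb E[f(z_k)-f^*]\le\Big(1-\frac{\theta_k}H\Big)\mathbb E[f(z_{k-1})-f^*]+\theta_k\delta_k. \tag{3}$$

If $\theta_k\equiv\theta$ and $\delta_k\equiv\delta$, then (1) holds with this $H$.

Theorem 1 of Isa et al. (2026) is (3) with $H_0:=\kappa N/\lambda$ in place of $H$. By (2), $H\le H_0-(\kappa-1)$. The gain is largest when $\bar P$ is a multiple of the identity, that is, when the subspaces form a tight fusion frame. Graphs of sparse policies can form such a frame.

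Let $n_+=\max(d_1,d_2)$ and $n_-=\min(d_1,d_2)$. For $l=1,\dots,n_+$, let $W_l\in\{0,1\}^{d_2\times d_1}$ have a one in position $(i,j)$ exactly when $j-i\equiv l\pmod{n_+}$.

**Proposition 1. (Balanced policies).** The family $\mathcal L=\{\pm\sqrt{n_+/n_-}\,W_l\}_l$ has $\alpha=d_1/d$. Hence, with

$$H_\star:=1+\kappa\frac{d_2}{d_1},\qquad\rho_\star:=1-\frac\theta{H_\star},$$

we have in every dimension

$$\mathcal R_K\le\Delta\rho_\star^K+H_\star\delta. \tag{4}$$

For this family, some quadratic instance with $\delta=0$ attains equality in (3) at $k=1$.

For example, if $d_1\ge\kappa d_2$, then $H_\star\le2$, whereas $H_0>\kappa$ for every family.

### 3.2 LIMITS FOR GENERAL HELPERS

The next theorem shows that both terms of (4) are necessary.

**Theorem 2. (Minimax rate and noise floor).** There are universal constants $c\in(0,1/2]$ and $C$ with the following property. Suppose that $\kappa\ge C$, $\Lambda\ge1$, and

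$$d_2\ge C\,(\kappa\Lambda\,d/d_2)^8. \tag{5}$$

a. Let $\underline\rho:=1-\dfrac{\theta}{1+c\kappa d_2/d_1}$. For every $\delta\ge0$ and every $K\ge0$ with $\underline\rho^K\ge e^{-\Lambda}$,
$$\mathcal R_K\ge c\,\Delta\,\underline\rho^K.$$

b. For $1\le K\le e^\Lambda$,
$$\mathcal R_K\ge c\min\Big\{\Delta,\ \delta\Big(1+\frac{\kappa d_2}{d_1+\log K}\Big)\Big\}.$$

When $1\le d_1\le d_2$, condition (5) asks only that $d_2$ exceed a polynomial in $\kappa\Lambda$. It also holds in large dimension for any fixed ratio $d_2/d_1$, however small. Part (b) matches the floor in (4) whenever $\log K=O(d_1)$ and $H_\star\delta\le\Delta$.

**Corollary 1. (Iteration complexity).** Let $0<\epsilon<c^2\Delta$ and $H_\star\delta\le\epsilon/2$. Suppose that the hypotheses of Theorem 2 hold with $\Lambda=\log(\Delta/\epsilon)$. Then the least $K$ with $\mathcal R_K\le\epsilon$ is

$$\Theta\left(\left\lceil\frac{\log(\Delta/\epsilon)}{\log(1/\rho_\star)}\right\rceil\right).$$

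If $\theta\le1/2$ or $\kappa d_2\ge d_1$, this equals $\Theta\big(\theta^{-1}(1+\kappa d_2/d_1)\log(\Delta/\epsilon)\big)$.

### 3.3 DETERMINISTIC AGENT 1 ALGORITHM

For $q=\delta=0$, Agent 1 returns a global minimizer of $f$ on the chosen subspace. Setting $\theta=1$ in Corollary 1 gives the following.

**Corollary 2. (Exact best responses).** In the setting of Corollary 1 with $q=\delta=0$, the optimal number of epochs is

$$\Theta\left(\left\lceil\frac{\log(\Delta/\epsilon)}{\log\big(1+d_1/(\kappa d_2)\big)}\right\rceil\right).$$

## 4 DISCUSSION

Algorithm 1 remembers only the current action and samples its policy slopes without looking at the data. Theorem 2 shows that in high dimension this loses only a constant factor in the worst case. Faster helpers require additional structure in the cost or in Agent 1's behavior.

The results have three limitations. First, they count epochs at a given inner accuracy $(\theta,\delta)$. The balanced policies have gain $\sqrt{n_+/n_-}$, which can make that accuracy more expensive for an agent running gradient descent. The comparison between $H$ and $H_0$ is unaffected, because it holds family by family. Second, the lower bound requires (5). We have not optimized its exponent, and it excludes helpers of small fixed dimension. Third, the agent in Theorem 2b makes systematic errors, as Assumption 3 permits. Lower floors may be achievable when the errors are known to be unbiased.

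## 5 CONCLUSION

For smooth PŁ costs, action-only alignment is governed by the factor $1+\kappa d_2/d_1$. Uniform sampling from a balanced family achieves this factor in both the rate and the noise floor. In high dimension, no helper using affine policies has a better rate beyond constants, or a better floor beyond constants and a logarithmic term in the horizon.

## A ORGANIZATION OF APPENDIX

- Appendix B: **Upper Bounds.** Proofs of Lemma 1, Theorem 1, and Proposition 1.
- Appendix C: **The Hard Cost.** The construction, its regularity, and the location of its best responses.
- Appendix D: **Lower Bounds.** Proofs of Theorem 2 and Corollary 1.

## B EXTENDED PROOFS: UPPER BOUNDS

### B.1 Lemma 1 (One-epoch progress)

*Proof.* Fix $y$, and let $v=y-z$. The point $y_i:=z+P_i\bar P^{-1}v$ lies in $z+\mathcal S_i$. For uniform $i$ we have $\mathbb Ey_i=y$. Since $P_i^2=P_i$,

$$\mathbb E\|y_i-y\|^2=v^\top\bar P^{-1}v-\|v\|^2\le(1/\alpha-1)\|v\|^2.$$

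Apply Assumption 1a with base point $y$ and take expectations. The linear term vanishes, which proves the first inequality.

For the second, let $\sigma=\beta(1/\alpha-1)$ and $g=\sqrt{f-f^*}$. We may assume $g(z)>0$. Wherever $g>0$, Assumption 1b gives $\|\nabla g\|\ge\sqrt{\mu/2}$. We use Ekeland's perturbation argument. Fix $0<\gamma<\sqrt{\mu/2}$ and $t\in(0,1)$, and let $y$ minimize $g(y)+\gamma\|y-z\|$ on the ball $\|y-z\|\le tg(z)/\gamma$.

If $y$ were interior with $g(y)>0$, a small step along $-\nabla g(y)$ would lower this objective. So either $g(y)=0$ or $y$ is on the boundary. Since the minimum value is at most $g(z)$, both cases give $g(y)\le(1-t)g(z)$. Therefore

$$f(y)-f^*+\frac\sigma2\|y-z\|^2\le\Big[(1-t)^2+\frac{\sigma t^2}{2\gamma^2}\Big]g(z)^2.$$

Take $t=\mu/(\mu+\sigma)$ and let $\gamma\uparrow\sqrt{\mu/2}$. The bracket tends to $\sigma/(\mu+\sigma)=1-1/H$. □

### B.2 Theorem 1 (Outer-loop convergence)

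*Proof.* We have $\varphi_k^*=f_{i_k}^*(z_{k-1})$ and $\varphi_k(x_{k,0})=f(z_{k-1})$. Iterating Assumption 3 therefore gives

$$\mathbb E_kf(z_k)\le(1-\theta_k)f(z_{k-1})+\frac{\theta_k}N\sum_if_i^*(z_{k-1})+\theta_k\delta_k.$$

Lemma 1 now yields (3). With constant parameters, the accumulated error is at most $\theta\delta\sum_{j\ge0}(1-\theta/H)^j=H\delta$. □

### B.3 Proposition 1 (Balanced policies)

*Proof.* Both $W_l^\top W_l$ and $W_lW_l^\top$ are coordinate projectors, and the one of size $n_-$ is the identity. Moreover, $\sum_lW_l^\top W_l=d_2I$ and $\sum_lW_lW_l^\top=d_1I$. For $L=\pm\sqrt{n_+/n_-}\,W_l$, the projector onto the graph of $L$ has diagonal blocks

$$(I+L^\top L)^{-1}=I-\frac{n_+}dW_l^\top W_l,\qquad L(I+L^\top L)^{-1}L^\top=\frac{n_+}dW_lW_l^\top.$$

Each block averages to $(d_1/d)I$, and the off-diagonal blocks cancel between the two signs. Thus $\bar P=(d_1/d)I$, and Theorem 1 with $z_0=0$ gives (4).

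For equality, let $v$ be a unit vector supported on a block of size $n_-$. The formulas above give $\|P_iv\|^2=d_1/d$ for all $i$. Take $z_0=v$ and

$$f(z)=\tfrac\mu2(v^\top z)^2+\tfrac\beta2\big(\|z\|^2-(v^\top z)^2\big).$$

The shortest vector in $\mathcal S_i$ whose inner product with $v$ is $-t$ has squared norm $t^2d/d_1$. Hence

$$f_i^*(v)=\tfrac\mu2\min_t\big[(1-t)^2+\kappa(d_2/d_1)t^2\big]=(1-1/H_\star)f(v).$$

The lazy responder with exact targets reaches this value with probability $\theta$, and otherwise stays at $v$. □

## C THE HARD COST

Hiding a chain of directions by a random rotation, and making the cost insensitive to small correlations with them, are established techniques (Woodworth and Srebro, 2016; Carmon et al., 2020). Geometrically shrinking chains for PŁ costs appear in Yue et al. (2023). Peng et al. (2026) charge a stage of many queries to each direction. The additional task here is to control the *global* minimizer on a large subspace, which may lie arbitrarily far from the origin.

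### C.1 A chain with gates

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $b_0\ge3$ be a universal constant, chosen large in Lemma 2. Given $\tau\in(0,1)$ and $J\in\mathbb N$, define $r\in\mathbb R^J$ by $r_j=\tau^{(j-1)/2}$. There are two regimes.

- *Fast*, if $\tau\le(4b_0)^{-2}$. Take $\phi(t)=t^2$, $a=2$, and $b=b_0$.
- *Slow*, otherwise. Take $\phi(t)=\int_1^t\frac{\xi^2(\xi-1)}{1+\xi^2}\,d\xi$, $a=1/b_0$, and $b=1/5$.

Set $\phi_j(t)=r_j^2\phi(t/r_j)$ and $\psi_j=\phi_j-\phi_j(0)$. In both regimes,

$$|\psi_j(t)|\le t^2,\qquad|\psi_j'(t)|\le2|t|,\qquad|\psi_j''(t)|\le C. \tag{6}$$

For $y\in\mathbb R^J$ and $s\ge0$, define

$$Q_j=s+\sum_{i<j}(y_i-r_i)^2+y_j^2,\qquad h_j(y,s)=-a\,r_jy_j\,\chi\Big(\frac{Q_j}{b^2r_j^2}\Big),$$

$$F(y,s)=s+\sum_{j\le J}\big[\phi_j(y_j)+h_j(y,s)\big].$$

Gate $j$ is *open* if $\sqrt{Q_j}\le br_j$, *closed* if $\sqrt{Q_j}\ge2br_j$, and *in transition* otherwise. In both regimes $2b\sqrt\tau\le1/2$. Consequently,

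$$\text{if some gate }i>j\text{ is not closed, then}\quad y_j\ge r_j/2\quad\text{and}\quad s\le4b_0^2\tau r_j^2. \tag{7}$$

**Lemma 2. (Geometry of the chain).** Let $D^2:=\|y-r\|^2+s$. If $b_0$ is large enough, then:

(i) $\sum_j|\partial_sh_j|\le\frac12$ and $\|\nabla_y^2F\|+\sqrt s\,\|\nabla_y\partial_sF\|+s|\partial_s^2F|\le C$.

(ii) $cD^2\le F(y,s)-F(r,0)\le CD^2$.

(iii) $\|\nabla_yF\|^2+s\ge c(1-\tau)D^2$.

*Proof.* **Step 1 (Derivative bounds).** At most one gate is in transition at any point. To see this, suppose that gate $i$ is not closed, and let $j<i$. In the slow regime, (7) shows that gate $j$ is closed. In the fast regime, $\sqrt{Q_j}\le\sqrt{Q_i}+r_j\le\frac32r_j$, so gate $j$ is open.

Let $R=br_j$, $\tilde s=s/R^2$, and $\tilde y=(y_1-r_1,\dots,y_{j-1}-r_{j-1},y_j)/R$. Then $h_j=-(a/b)R^2\,\tilde y_j\,\chi(\tilde s+\|\tilde y\|^2)$, and $a/b\le5/b_0$. For a constant $C'$ depending only on $\chi$, it follows that

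$$R^{-1}\|\nabla_yh_j\|+|\partial_sh_j|+\|\nabla_y^2h_j\|+R\|\nabla_y\partial_sh_j\|+R^2|\partial_s^2h_j|\le C'/b_0. \tag{8}$$

All terms except the first vanish unless gate $j$ is in transition, and in that case $\sqrt s\le2R$. This proves (i).

**Step 2 (Fast regime).** By (8), $I\preceq\nabla_y^2F\preceq3I$. At $(r,0)$ all gates are open, so $\nabla_yF(r,0)=0$. Together with $\partial_sF\in[\frac12,\frac32]$, this gives (ii). Strong convexity and (i) give

$$\|y-r\|\le\|\nabla_yF(y,0)\|\le\|\nabla_yF(y,s)\|+\int_0^s\frac{C\,d\xi}{\sqrt\xi},$$

which implies (iii).

**Step 3 (Slow regime).** Here at most one gate is not closed. Let $E(y)=\sum_j\phi_j(y_j)$. The ratio $\phi(t)/(t-1)^2$ is positive and continuous, with limits $1/4$ at $t=1$ and $1/2$ at $\pm\infty$. Thus $E(y)$ is comparable to $\|y-r\|^2$. If gate $j$ is not closed, then $\|y-r\|\ge3r_j/5$ and $|h_j|\le r_j^2/b_0$. This proves (ii) for large $b_0$.

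For (iii), put $G_0=\|\nabla E\|^2+s$ and $G=\|\nabla_yF\|^2+s$. Call an index $i$ *low* if $|y_i|\le r_i/10$. Every other index satisfies

$$|\partial_iE|\ge|y_i-r_i|/101. \tag{9}$$

We need the following fact, whose constant does not depend on $b_0$.

$(\ast)$ If gate $j$ is not open, $|y_j|\le2r_j/5$, and no $i<j$ is low, then $G_0\ge cr_j^2$.

If $j$ is not low, $(\ast)$ follows from (9) at $j$. If $j$ is low, then $s+\sum_{i<j}(y_i-r_i)^2\ge(\frac1{25}-\frac1{100})r_j^2$, and (9) applies to every $i<j$.

Next we show that $G\ge G_0/4$ everywhere.

- If all gates are closed, then $G=G_0$.
- If gate $j$ is in transition, then $(\ast)$ applies by (7). For large $b_0$, (8) then gives $\|\nabla_yh_j\|\le\frac12\sqrt{G_0}$.
- If gate $j$ is open, then $\nabla_yF=\nabla E-ar_je_j$ and $\partial_jE\le0$. Hence $G\ge G_0+a^2r_j^2$.

By (9), $s$ and the indices that are not low contribute at most $CG$ to $D^2$. If there are low indices, let $j$ be the first. Together they contribute at most $2r_j^2/(1-\tau)$. Either gate $j$ is open or $(\ast)$ applies, and in both cases $G\ge cr_j^2$. This proves (iii). □

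### C.2 Masking small coordinates

From now on $b_0$ is fixed. Write $z=(y,w)\in\mathbb R^J\times\mathbb R^{d-J}$, where $d\ge J+2$. Let $z_{\ge i}=(z_i,\dots,z_d)$ and $z_{>i}=z_{\ge i+1}$. For $B\ge2$ and a small universal constant $c_0$, put $\varepsilon=c_0(1-\tau)/(BJ^2)$. Define the *masks*

$$m_i(z)=\chi\Big(\frac{y_i^2}{\varepsilon^2\|z_{\ge i}\|^2}\Big),\qquad i\le J,$$

with $m_i=1$ when $z_{\ge i}=0$. Let $g_1=\sum_im_iy_i^2$ and $g_2=\sum_im_i\psi_i(y_i)$. The hard cost is

$$f(z)=F(y,s(z))-g_2(z),\qquad s(z)=B\big(\|w\|^2+g_1(z)\big).$$

Apart from the gates, a coordinate with $m_i=1$ is treated exactly like a coordinate of $w$. The masks are scale invariant, so we will need no bound on the helper's policies.

**Lemma 3. (Regularity).** If $c_0$ is small enough, then $f$ has a $CB$-Lipschitz gradient, is minimized at $z^*=(r,0)$, and satisfies the PŁ inequality with constant $c(1-\tau)$. Moreover,

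$$f(z)-f^*\ge c\|z-z^*\|^2,\qquad f(0)-f^*\le C\|r\|^2. \tag{10}$$

*Proof.* Consider the $i$th summand of $g_1$ or $g_2$. Let $\varrho=\|z_{\ge i}\|$ and $p=y_i/(\varepsilon\varrho)$. On the support of the summand, for $\varrho>0$,

$$|p|\le2,\qquad\nabla p=\frac{e_i+O(\varepsilon)}{\varepsilon\varrho},\qquad\|\nabla^2p\|\le\frac C{\varepsilon\varrho^2}.$$

By (6) and the product rule, the summand is $O(\varepsilon^2\varrho^2)$ and its gradient is $O(\varepsilon\varrho)$. Its Hessian is a bounded multiple of $e_ie_i^\top$ plus a matrix of norm $O(\varepsilon)$.

Thus $g_1$ and $g_2$ are $C^1$ everywhere. Since $J\varepsilon\le1$, their Hessians have norm at most $C$ off the subspace $\{w=0\}$. This subspace has codimension at least two, so their gradients are $C$-Lipschitz by continuity.

The function $s$ is nonnegative and has a $CB$-Lipschitz gradient, so $\|\nabla s\|^2\le CBs$. Off $\{w=0\}$, the chain rule and Lemma 2(i) give

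$$\|\nabla^2f\|\le\|\nabla_y^2F\|+2\|\nabla_y\partial_sF\|\|\nabla s\|+|\partial_s^2F|\|\nabla s\|^2+\tfrac32\|\nabla^2s\|+C\le CB.$$

This proves the Lipschitz bound.

On the support of the $i$th summand, $r_i\le\|z-z^*\|+2\varepsilon\varrho$ and $\varrho\le\|z-z^*\|+\sqrt Jr_i$. Hence $\varrho\le4\sqrt J\|z-z^*\|$. Let $D^2=\|y-r\|^2+s(z)$, which is at least $\|z-z^*\|^2$. Summing over $i$,

$$|g_1|+|g_2|\le CJ^2\varepsilon^2D^2,\qquad\|\nabla g_1\|+\|\nabla g_2\|\le CJ^{3/2}\varepsilon D.$$

The same bounds hold with $\|z-z^*\|$ in place of $D$, so $g_1(z^*)=g_2(z^*)=0$. For small $c_0$, Lemma 2(ii) gives $cD^2\le f(z)-f(z^*)\le CD^2$. This identifies the minimizer and proves (10).

Finally,

$$\nabla f=\big(\nabla_yF,\ 2B(\partial_sF)w\big)+B(\partial_sF)\nabla g_1-\nabla g_2.$$

By Lemma 2, the first vector has squared norm at least $\|\nabla_yF\|^2+s-Bg_1\ge c(1-\tau)D^2$. The remaining terms have norm at most $Cc_0(1-\tau)D$. For small $c_0$ we obtain $\|\nabla f\|^2\ge c(1-\tau)D^2$, and the PŁ inequality follows. □

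**Choice of parameters.** By Lemma 3, the ratio of the smoothness and PŁ constants is at most $C_0B/(1-\tau)$ for a universal $C_0\ge1$. Under the hypotheses of Theorem 2, set

$$\nu=\frac{d_2}{4d},\qquad\Gamma=128b_0^2,\qquad\omega=\frac{\kappa\nu}{C_0\Gamma},\qquad\tau=\frac\omega{1+\omega},$$

$$B=\frac{\kappa(1-\tau)}{C_0},\qquad J=2\big\lceil(\Lambda+2)(1+\omega)\big\rceil,\qquad\eta=\frac{\varepsilon\nu^{3/2}}4.$$

The ratio is then at most $\kappa$, and

$$B\nu=\Gamma\tau,\qquad\tau^{J/2}\le e^{-\Lambda-2}. \tag{11}$$

In the slow regime, (11) gives $B\nu\ge8$. The requirement $B\ge2$ follows from $\kappa\ge4C_0$ if $\tau\le\frac12$, and from (11) otherwise.

With $Z=\kappa\Lambda d/d_2$, we have $J\le C\kappa\Lambda$ and $\eta^{-2}\le CZ^6$. For any prescribed universal $C_1$, a large enough constant in (5) therefore ensures

$$\min\{d_2,\ d\eta^2\}\ge C_1(J+\Lambda+\log d). \tag{12}$$

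### C.3 Location of best responses

For $1\le j<J$, $m\in[0,1]^j$, and $\zeta\ge0$, put $\tilde s=B(\zeta+\sum_{i\le j}m_iy_i^2)$ and

$$\Phi_j(y_{\le j},m,\zeta)=\tilde s+\sum_{i\le j}\big[h_i(y,\tilde s)+(1-m_i)\psi_i(y_i)\big]+\sum_{i\le J}\phi_i(0).$$

By Lemma 2(i), (6), and $B\ge2$,

$$\partial_\zeta\Phi_j\ge B/2,\qquad\partial_{m_i}\Phi_j\ge By_i^2/2-\psi_i(y_i)\ge0. \tag{13}$$

The *truncated cost* is $f_j(z):=\Phi_j(y_{\le j},m_{\le j}(z),\|z_{>j}\|^2)$. It is continuous and coercive, and it depends only on $y_1,\dots,y_j$ and $\|z\|$.

Write an affine subspace as $A=z_A+S$, where $S$ is linear and $z_A\perp S$. For $0\le j<J$, let

$$A_j=z_A+\operatorname{span}(P_Se_1,\dots,P_Se_j),\qquad\bar\jmath=\max(j,1).$$

Call a point $z$ *$j$-blind* if $|y_i|\le\eta\|z_{>j}\|$ for all $j<i\le J$. Call $A$ *$j$-regular* if:

- (R1) every point of $A_j$ is $j$-blind;
- (R2) every $z=(y,w)$ in the linear span of $A$ satisfies $\|w\|^2\ge\nu\|z_{\ge\bar\jmath}\|^2$.

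**Lemma 4. (Best responses ignore later directions).** Let $A$ be $j$-regular.

(i) If $j\ge1$, then $\arg\min_Af=\arg\min_{A_j}f_j$.

(ii) If $j=0$, then $f(z_A)-\min_Af\le C\min\{1,\|P_Se_1\|^2/\tau\}$.

*Proof.* **Step 1 (Later gates are closed).** Suppose that a gate $i>\bar\jmath$ is not closed at some point of $A$. By (7), (R2), and (11),

$$4b_0^2\tau r_{\bar\jmath}^2\ge s\ge B\|w\|^2\ge B\nu r_{\bar\jmath}^2/4=32b_0^2\tau r_{\bar\jmath}^2,$$

which is impossible.

**Step 2 (Unmasking requires a large displacement).** Write $z\in A$ as $z'+v$, where $z'\in A_j$ and $v\in S$ is orthogonal to $P_Se_1,\dots,P_Se_j$. Then $v\perp z'$ and $v_1=\dots=v_j=0$. Consequently,

$$\|z_{\ge i}\|^2=\|z'_{\ge i}\|^2+\|v\|^2\qquad(i\le j+1). \tag{14}$$

Define $X=\sum_{j<i\le J}(1-m_i(z))y_i^2$ and $Y=\sum_{j<i\le J}(1-m_i(z))\psi_i(y_i)$. If $i>j$ and $m_i(z)<1$, then (R2), (14), and (R1) give

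$$|y_i|\ge\varepsilon\|w\|\ge\varepsilon\sqrt\nu\,\|z'_{>j}\|\ge(4/\nu)|y_i'|.$$

For such $i$ we therefore have $|v_i|\ge(1-\nu/4)|y_i|$. Applied to $v$, (R2) gives $\sum_{j<i\le J}v_i^2\le(1-\nu)\|v\|^2$. Hence

$$X\le\frac{1-\nu}{(1-\nu/4)^2}\|v\|^2\le(1-\nu/2)\|v\|^2. \tag{15}$$

By (6), $|Y|\le X$, so $X=Y=0$ when $v=0$. In the fast regime $Y\ge0$, and in the slow regime $B\nu\ge8$. In both regimes,

$$Y\ge-\tfrac18B\nu\|v\|^2. \tag{16}$$

**Step 3 (The case $j\ge1$).** By Step 1,

$$f(z)=\Phi_j\big(y_{\le j},m_{\le j}(z),\|z_{>j}\|^2-X\big)+Y.$$

In particular, $f=f_j$ on $A_j$. By (14), $m_i(z)\ge m_i(z')$ for $i\le j$. By (14) and (15), $\|z_{>j}\|^2-X\ge\|z'_{>j}\|^2+\frac\nu2\|v\|^2$. Now (13) and (16) give

$$f(z)\ge f_j(z')+\tfrac18B\nu\|v\|^2,$$

which proves (i).

**Step 4 (The case $j=0$).** Here $z'=z_A$, and on $A$ we have

$$f=s+h_1(y_1,s)+Y+\sum_i\phi_i(0),\qquad s=B(\|z\|^2-X).$$

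By (14) and (15), $s(z)-s(z_A)\ge\frac12B\nu\|v\|^2$. The function $s+h_1$ has slope at least $\frac12$ in $s$. Also, $h_1$ is bounded by $C$ and is $C$-Lipschitz in $y_1$. Using (16), (11), and $|v_1|\le\|P_Se_1\|\|v\|$,

$$f(z)-f(z_A)\ge\tfrac18\Gamma\tau\|v\|^2-C\min\{1,\|P_Se_1\|\|v\|\}.$$

Minimizing the right side over $\|v\|$ proves (ii). □

**Lemma 5. (Blind points are suboptimal).** If $0\le j\le J/2$ and $z$ is $j$-blind, then $f(z)-f^*\ge c\tau^j(f(0)-f^*)$.

*Proof.* We have $|\langle z_{>j},z^*_{>j}\rangle|\le\eta\sqrt J\|z_{>j}\|\|r_{>j}\|$ and $\eta\sqrt J\le\frac12$. Thus $\|z-z^*\|^2\ge\frac34\|r_{>j}\|^2$. Moreover,

$$\|r_{>j}\|^2/\|r\|^2=\tau^j(1-\tau^{J-j})/(1-\tau^J)\ge\tau^j/2.$$

The claim follows from (10). □

## D EXTENDED PROOFS: LOWER BOUNDS

### D.1 Preliminaries

Let $U$ be a uniformly random orthogonal matrix with columns $U_1,\dots,U_d$. We use the cost $z\mapsto f(U^\top z)$ and read all definitions of Appendix C in the basis $(U_i)$. A lower bound on average over $U$ implies the same bound for some fixed $U$.

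Rescaling the argument and the value of $f$ produces a $\beta$-Lipschitz gradient, PŁ constant at least $\mu$, and any prescribed positive initial gap. This rescaling preserves ratios of gaps and commutes with $A\mapsto z_A$. We therefore work in the original units. Ties are broken lexicographically in fixed coordinates that do not depend on $U$.

We use two standard facts. First, let $\xi$ be uniform on the unit sphere of $\mathbb R^n$, and let $\Pi$ be a fixed orthogonal projector of rank $\ell$. For all $t>0$,

$$\mathbb P\big(\big|\|\Pi\xi\|^2-\ell/n\big|\ge t\ell/n\big)\le2e^{-c\ell\min(t,t^2)} \tag{17}$$

(Dasgupta and Gupta, 2003, Lemma 2.2). Second, the unit sphere of $\mathbb R^p$ has a $\frac14$-net of size at most $9^p$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net (Vershynin, 2018, Sections 4.2 and 4.4).

Let $V$ be a uniformly random orthonormal frame of at most $J$ vectors in $\mathbb R^n$, where $n\le d$. Take $\ell=\lceil d_2/2\rceil$, and apply both facts to $V^\top\Pi V-(\ell/n)I$ with $t=\frac14$. Since $\ell/(2n)\ge\nu$, we obtain

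$$\mathbb P\big(\|(I-\Pi)V\|^2>1-\nu\big)\le2\cdot9^Je^{-cd_2}. \tag{18}$$

### D.2 Theorem 2a (Minimax rate)

*Proof.* Let Agent 1 be the lazy responder whose target is the lexicographically first minimizer of the cost on the graph $A$ of the current policy. This rule is admissible for every $\delta\ge0$.

Call an epoch *revealing* if at least one of Agent 1's coin tosses tells it to move. In any other epoch, the helper sees only its own starting action. The number $n$ of revealing epochs is $\operatorname{Binomial}(K,\theta)$ and is independent of $U$. Put

$$M=\max\{1,\lfloor d_2/(8d_1)\rfloor\},\qquad j_*=\lceil n/M\rceil.$$

Condition on the coin tosses and on the helper's seed, and suppose that $j_*\le J/2$.

**Step 1 (A simulated interaction).** Divide the revealing epochs into consecutive stages of $M$ epochs each, the last possibly shorter. In stage $j$, replace the target by the first minimizer of $f_j$ on $A_j$. This point is determined by $A$ and by the projections of $U_1,\dots,U_j$ onto $\operatorname{span}A$.

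By induction, the simulated history through stage $j$ is a function of $U_1,\dots,U_j$. The simulated output $\hat z$ is a function of $U_1,\dots,U_{j_*}$. Steps 2 and 3 concern this simulation.

**Step 2 (Condition R1).** Consider a subspace $A$ of stage $j$, and condition on $U_1,\dots,U_j$. The projection of $\operatorname{span}A_j$ onto $\{U_1,\dots,U_j\}^\perp$ lies in a fixed subspace $\mathcal E$ of dimension $J$ within that complement. Each $U_i$ with $i>j$ is uniform on the unit sphere of the complement. By (17) and (12),

$$\mathbb P(\|P_{\mathcal E}U_i\|>\eta)\le2e^{-cd\eta^2}.$$

If none of these events occurs for $j<i\le J$, then (R1) holds. The same argument shows that $\hat z$ is $j_*$-blind. At most $(n+1)J\le dJ^2$ events are involved in total.

**Step 3 (Condition R2).** Fix a stage $j$ and condition on $U_1,\dots,U_{j-1}$. Let $\mathcal H$ be their orthogonal complement. Then $V=(U_j,\dots,U_J)$ is a uniform frame in $\mathcal H$.

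Build an orthonormal basis $\xi_1,\xi_2,\dots$ of $\mathcal H$ as the stage proceeds. When the helper presents $A$ in a revealing epoch, append vectors until their span contains $P_{\mathcal H}\operatorname{span}A$. After the stage, complete the basis. Use a fixed Gram–Schmidt rule for all of these choices. By Step 1, each $\xi_{l+1}$ is a function of $V^\top\xi_1,\dots,V^\top\xi_l$.

The matrix with rows $\xi_l^\top V$ has the same law as it would in a fixed basis. Indeed, $\xi_1$ is deterministic. Given $\xi_1^\top V$, the component of $V$ in $\xi_1^\perp$ has a rotation-invariant law, and $\xi_2$ is determined. Repeating this argument proves the claim by induction.

Before completion, at most $M(d_1+1)\le\max\{d_1+1,d_2/4\}$ vectors are used. By (12), this is at most $\dim\mathcal H-\ell$. Let $\Pi$ project onto the last $\ell$ basis vectors. Then $\Pi P_{\mathcal H}z=0$ for every $z\in\operatorname{span}A$ and every $A$ of the stage. Outside the event in (18), it follows that

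$$\|V^\top z\|^2\le(1-\nu)\|P_{\mathcal H}z\|^2,$$

which is (R2).

**Step 4 (Coupling).** The total failure probability in Steps 2 and 3 is at most

$$2dJ^2e^{-cd\eta^2}+2J\,9^Je^{-cd_2}\le\tfrac12,$$

by (12). When no failure occurs, Lemma 4(i) shows that each simulated target equals the true target. By induction over epochs, the true and simulated interactions then coincide. On this event, Lemma 5 gives $f(\hat z)-f^*\ge c\tau^{j_*}(f(0)-f^*)$.

**Step 5 (Averaging over the coins).** Scale the initial gap to $\Delta$. By Step 4,

$$\mathbb E[f(\hat z)-f^*]\ge c\Delta\,\mathbb E\big[\tau^{j_*}\mathbf 1\{j_*\le J/2\}\big]\ge c\Delta\big(\mathbb E\tau^{j_*}-\tau^{J/2}\big).$$

If $M=1$, then $j_*=n$. If $M>1$, then $\nu\ge\frac18$, so $\tau\ge\frac12$ for large $\kappa$. In both cases $\tau^{j_*}\ge\frac12\tau^{n/M}$.

Bernoulli's inequality gives $\tau^{1/M}=(1+1/\omega)^{-1/M}\ge1-1/(1+\omega M)$. Also $M\ge d/(17d_1)$, so $\omega M\ge c\kappa d_2/d_1$. Therefore

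$$\mathbb E\tau^{j_*}\ge\tfrac12\big(1-\theta(1-\tau^{1/M})\big)^K\ge\tfrac12\underline\rho^K.$$

Finally, (11) and the hypothesis on $K$ give $\tau^{J/2}\le\frac14\underline\rho^K$. This proves part (a). □

### D.3 Theorem 2b (Noise floor)

*Proof.* We may assume $\delta>0$. Let Agent 1 be the lazy responder that targets $z_A$ whenever this point is $\delta$-optimal on $A$. Otherwise it targets the first exact minimizer.

Fix the seed and the coin tosses, and simulate the interaction with target $z_A$ in every epoch. The $K$ simulated subspaces and the simulated output do not depend on $U$. Apply (17), (18), and (12), with a union bound over $K\le e^\Lambda$ epochs. With probability at least $\frac12$, the output is $0$-blind, and every simulated subspace $A=z_A+S$ is $0$-regular and satisfies

$$\|P_SU_1\|^2\le p:=C(d_1+\log K)/d.$$

By (10) and (11), $f(0)-f^*\ge c\|r\|^2\ge c(1+\omega)$. Since $\tau(1+\omega)=\omega$, Lemma 4(ii) gives, for all these subspaces,

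$$\frac{f(z_A)-\min_Af}{f(0)-f^*}\le C\min\Big\{1,\frac p\omega\Big\}\le C_2\Big(1+\frac{\kappa d_2}{d_1+\log K}\Big)^{-1}$$

with $C_2$ universal. Scale the initial gap to

$$\Delta'=\min\Big\{\Delta,\ \frac\delta{C_2}\Big(1+\frac{\kappa d_2}{d_1+\log K}\Big)\Big\}.$$

On the event above, every $z_A$ is $\delta$-optimal, so the true and simulated interactions coincide. Lemma 5 with $j=0$ then gives $\mathbb E[f(\hat z)-f^*]\ge c\Delta'$. □

### D.4 Corollary 1 (Iteration complexity)

*Proof.* By (4), $\lceil\log(2\Delta/\epsilon)/\log(1/\rho_\star)\rceil$ epochs suffice.

For the converse, let $c$ be the constant of Theorem 2, and let $x=\kappa d_2/d_1$. Bernoulli's inequality gives

$$\frac1{\underline\rho}=1+\frac\theta{cx+1-\theta}\le1+\frac1c\cdot\frac\theta{x+1-\theta}\le\rho_\star^{-1/c}.$$

If $0\le K\le c\Lambda/(2\log(1/\rho_\star))$, then $\underline\rho^K\ge e^{-\Lambda/2}$. Theorem 2a then gives $\mathcal R_K\ge c\sqrt{\Delta\epsilon}>\epsilon$. So the least admissible $K$ is a positive integer exceeding this threshold, which proves the first formula.

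The second formula follows because $\log(1/\rho_\star)$ is comparable to $\theta/H_\star$ whenever $\theta/H_\star\le\frac12$. □
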